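# Exact Matching by Stationary Flows in Large Deformable Models for Image Warping

Claude

*Autonomous unpublished manuscript*

**Abstract** Many deformable models warp a template by the flow of a time-independent vector field. Such flows do not form a group, and they miss diffeomorphisms arbitrarily close to the identity. We show that on images they can nevertheless be exact. Consider a template on the torus of dimension $d\geq2$ that is constant along a nowhere flat vector field, as is every Morse or real-analytic gray-level image. For an open dense set of smooth stationary fields, of any amplitude, every $C^\infty$-small perturbation of the flow produces an image that is again exactly a stationary warp of the template. A time-dependent flow with generic initial velocity is also reproduced exactly for short times. On the cube, suppose that the image is invariant in one direction on a small patch of a margin. Then one template, shifted by any length greater than $\delta$, generates the images of all isotopies that fix the margin and move points by at most $\delta$. This threshold is sharp. Finally, we give obstructions to matching from the unshifted template, including a planar image with arbitrarily small deformations that stationary flows cannot approach in supremum norm.

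**Keywords** Image warping · Stationary velocity field · Large deformable models · Template identifiability · Nash–Moser theorem · Random diffeomorphism

## 1 Introduction

In a deformable model, a population of images is described by a template and by the diffeomorphisms that act on it. There are two standard ways to produce these diffeomorphisms. One integrates a time-dependent vector field [7] and reaches the whole identity component of the diffeomorphism group. The other integrates a stationary field [3, 4, 17, 22]. The second is much cheaper and parametrizes deformations by a vector space, which is convenient for statistics.

Bigot, Gadat and Loubes [8] built a model of randomly warped images on stationary flows, and proved that an M-estimator of the template converges to the minimizers of a limiting contrast. Their interpretation of this limit meets a basic difficulty. Stationary flows are not closed under composition, so the warps of a template are an orbit only in name. They ask whether a warped minimizer is again a minimizer, and suggest that this holds approximately when the basis of vector fields is rich [8, Sects. 3.1 and 4.1]. Later work has studied the bias of such estimators [6, 13]. Our subject is the model itself: which images does it generate?

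For diffeomorphisms, the known answers are mostly negative. Smooth diffeomorphisms of an interval carry functional invariants that prevent their embedding in a flow; see [18] and [9, Sect. 1]. A $C^1$-generic diffeomorphism is not a time-one map [19], and flows are nowhere dense in the uniform topology on cubes of dimension at least two [20]. The positive results use several flows [20], approximate certain diffeomorphisms in the $C^1$ topology [9], or transport measures by possibly non-smooth fields [12]. For images, the evidence that we know of is numerical. Stationary and time-dependent methods perform similarly on anatomical data [17], while a single flow can fail when features cross [1].

An image does not determine the diffeomorphism that warped it, because points may slide along level sets. We prove that this freedom removes all local obstructions at a generic stationary field. Our contribution has three parts.

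1. For Morse or real-analytic gray-level images on the torus, and many others, the deformations that can be matched exactly by a stationary flow contain an open set which is dense among them. Deformation paths with generic initial velocity are matched exactly for short times (Theorems 1 and 2).
2. For deformations that fix a margin of the cube, and under a local condition on the image in that margin, a shift of the template makes the stationary model exact. No genericity and no bound on derivatives is needed, and we find the sharp length of the shift (Theorem 3).
3. Without a shift, exact matching fails for some small deformations of every non-constant smooth gray-level image. For one planar image, even uniform approximation fails arbitrarily near the identity (Theorem 4).

Throughout, images are functions of a continuous variable and all smooth vector fields are allowed.

Section 2 sets out the model and Sect. 3 states the results. Section 4 draws consequences for template estimation and identifies the earlier ideas that we use. Section 5 lists open questions. The proofs of the theorems are in Appendix A.

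## 2 Model for Image Deformation

### 2.1 Stationary and Time-Dependent Flows

Let $d\geq2$ and let $\Omega=\mathbb R^d/\mathbb Z^d$ be the unit cube with periodic boundary conditions. An image is a map $I:\Omega\to\mathbb R^c$, and it is gray-level if $c=1$. Smooth means $C^\infty$, and spaces of smooth maps carry the $C^\infty$ topology.

We write $\mathcal V$ for the space of smooth vector fields and $\Phi_v^t$ for the flow of $v\in\mathcal V$. The group $\mathcal D$ consists of the end points of flows of smooth time-dependent fields. For a diffeomorphism $\psi$ and $v,z\in\mathcal V$, set
$$\psi^*z=(D\psi)^{-1}\,z\circ\psi,\qquad \operatorname{ad}_vz=[v,z]=Dz\,v-Dv\,z .$$
Then
$$\Phi^t_{\psi^*v}=\psi^{-1}\circ\Phi_v^t\circ\psi,\qquad \frac{d}{dt}(\Phi_v^t)^*z=(\Phi_v^t)^*[v,z].\tag{2.1}$$

**Definition 1** (Exactly matched deformations) For an image $I$, let
$$\mathcal S(I)=\{\varphi\in\mathcal D:\ I\circ\varphi=I\circ\Phi_v^1\ \text{ for some }v\in\mathcal V\}.$$

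If $I$ is one-to-one, $\mathcal S(I)$ is just the set of time-one maps, and the negative results quoted above apply.

### 2.2 Random Vector Fields

We use the construction of [8] with an infinite basis.

**Definition 2** (Random field) A random field is a series $v=v_0+\sum_{k\geq1}a_ke_k$ that converges almost surely in $\mathcal V$. Here $v_0\in\mathcal V$ is fixed, the $e_k$ span a dense subspace of $\mathcal V$, and the $a_k$ are independent real random variables with Lebesgue densities.

The coefficients may be Gaussian, or compactly supported as in [8].

### 2.3 Mathematical Assumptions

A smooth map is *flat* at a point if its Taylor series there is zero. Fix $0<\mu<1/2$, let $K=[\mu,1-\mu]^d$, and call $(0,1)^d\setminus K$ the *margin*. Each result below uses at most one of the following assumptions.

**A1** There is a nowhere flat field $W\in\mathcal V$ such that $I$ is constant along its integral curves.

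**A2** On some open subset of the margin there are smooth coordinates in which $I$ does not depend on the last coordinate.

Assumption A2 holds if $I$ is constant on a ball of the margin. By the constant rank theorem, it also holds if $I$ is smooth on such a ball and $c<d$. Assumption A1 is mild as well.

**Lemma 1** *Let $f$ be a Morse function on $\Omega$, or a real-analytic map $\Omega\to\mathbb R^m$ with $m<d$. Then $I=h\circ f$ satisfies* A1 *for every map $h$.*

*Proof* In the Morse case, take $W=A\nabla f$ with $A\neq0$ a constant skew matrix. At a critical point, $DW=A\nabla^2f\neq0$. Elsewhere $A\mapsto A\nabla f(x)$ is onto $\nabla f(x)^\perp$. By parametric transversality, for almost every $A$ the field $W$ is transverse to the zero section of this bundle, whose rank is $d-1\geq1$. So $DW\neq0$ at every zero of $W$.

In the analytic case, let $r<d$ be the maximal rank of $Df$. If $r=0$, take $W$ constant. Otherwise choose an $r\times(r+1)$ submatrix of $Df$ that has rank $r$ somewhere, and let $W$ be the vector of its signed maximal minors, completed by zeros. All minors of $Df$ of order $r+1$ vanish, so $Df\,W=0$. A nonzero analytic field is nowhere flat. □

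Thus A1 covers the trigonometric interpolant of every gray-level digital image. Since $h$ may be discontinuous, it also covers segmentations obtained by thresholding such an image.

## 3 Exact Matching from a Template

### 3.1 A Rank Condition

Assume A1 and fix $W$. Sliding along $W$ leaves the image unchanged. We ask that the flow turn this invisible direction into all directions.

**Definition 3** (Regular field) A field $v\in\mathcal V$ is *regular at time $t>0$* if
$$\operatorname{span}\{((\Phi_v^{kt})^*W)(x):k\geq0\}=\mathbb R^d\quad\text{for all }x\in\Omega .$$
It is *regular at time $0$* if
$$\operatorname{span}\{(\operatorname{ad}_v^kW)(x):k\geq0\}=\mathbb R^d\quad\text{for all }x\in\Omega .$$

By compactness, finitely many $k$ suffice, so both conditions are open in $v$. At a zero of $v$, the second is Kalman's rank condition for the pair $(Dv(x),W(x))$.

### 3.2 Matching from the True Template

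**Theorem 1** *Assume* A1, *and let $v$ be regular at time $t_0\geq0$. There are a neighborhood $\mathcal U$ of $(t_0,0)$ in $\mathbb R\times\mathcal V$ and a smooth map $w:\mathcal U\to\mathcal V$, with $w(t_0,0)=v$, such that*
$$I\circ(\Phi_v^t+tz)=I\circ\Phi^t_{w(t,z)}\qquad\text{for all }(t,z)\in\mathcal U .$$

The perturbation $z$ ranges over a full neighborhood of zero. No smallness, hyperbolicity or Diophantine condition is imposed on $v$. The next result shows that the hypothesis is typical.

**Theorem 2** *Assume* A1. *A random field is almost surely regular at times $0$ and $1$. In particular, the fields that are regular at both times form an open dense subset of $\mathcal V$.*

**Corollary 1** *Assume* A1.

(a) *If $v$ is a random field, then almost surely $\Phi_v^1$ is an interior point of $\mathcal S(I)$.*

(b) *The interior of $\mathcal S(I)$ is dense in $\mathcal S(I)$.*

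(c) *Let $(\varphi_t)$ be a smooth path in $\mathcal D$ with $\varphi_0=\mathrm{id}$, whose initial velocity $v$ is regular at time $0$. There are $T>0$ and a smooth path $(w_t)$ in $\mathcal V$, with $w_0=v$, such that*
$$I\circ\varphi_t=I\circ\Phi^1_{tw_t},\qquad 0\leq t\leq T .$$

*Proof* Part (a) follows from Theorem 2 and from Theorem 1 with $t=t_0=1$. For (b), write $\varphi\in\mathcal S(I)$ as $s\circ\Phi_v^1$ with $I\circ s=I$. Left composition with $s$ is a homeomorphism of $\mathcal D$ that preserves $\mathcal S(I)$, so it suffices to approximate $v$ by regular fields. For (c), the path $z_t=(\varphi_t-\Phi_v^t)/t$ extends smoothly with $z_0=0$. Take $w_t=w(t,z_t)$. □

In (c), exactness costs nothing to first order. For any continuous norm on $\mathcal V$, the ratio of $\|tw_t\|$ to the length of the path up to time $t$ tends to one as $t\to0$. Part (c) applies in particular to $\varphi_t=\Phi_u^t\circ\Phi_{u'}^t$ when $u+u'$ is regular at time $0$. On the image, this composition is then exactly one stationary flow for small $t$.

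### 3.3 Matching from a Shifted Template

In a statistical model the template is a free parameter, and this allows a global result. Let $\mathcal D_K(\delta)$ be the set of end points $\varphi_1$ of smooth isotopies $(\varphi_t)_{0\leq t\leq1}$ that start at the identity, equal the identity outside $K$, and satisfy $|\varphi_t(x)-x|\leq\delta$ for all $t,x$. For $\delta\geq\sqrt d$ the last condition is void. We write $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors.

**Theorem 3** *Assume* A2, *and let $\ell>\delta>0$. There is a smooth field $v_0$, compactly supported in $(0,1)^d$, with $|v_0|\leq\ell$ and $v_0=\ell\mathbf e_1$ on $K$, such that the template $Z=I\circ\Phi_{v_0}^{-1}$ has the following property. For every $\varphi\in\mathcal D_K(\delta)$ there is a smooth field $v$, compactly supported in $(0,1)^d$, with*
$$I\circ\varphi=Z\circ\Phi_v^1 .$$
*If $0<\ell<\delta<1-2\mu$, there is a smooth gray-level image, constant in the margin, for which this property fails for every $v_0$ equal to $\ell\mathbf e_1$ on $K$.*

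On the part of $K$ where $x-\ell\mathbf e_1\in K$, the new template is simply $Z(x)=I(x-\ell\mathbf e_1)$. It does not depend on $\varphi$. Periodicity plays no role here, and the fields vanish on the boundary of the cube as in [8].

### 3.4 Obstructions

For a continuous gray-level image, put
$$\operatorname{err}(I,\varphi)=\inf_{v\in\mathcal V}\|I\circ\varphi-I\circ\Phi_v^1\|_\infty .$$
This quantity is continuous in $\varphi$.

**Theorem 4**

(a) *If $I$ is a smooth non-constant gray-level image, every neighborhood of the identity in $\mathcal D$ contains some $\varphi\notin\mathcal S(I)$.*

(b) *If $I$ is a continuous gray-level image with a single global maximum point and a single global minimum point, then $\operatorname{err}(I,\cdot)>0$ on a non-empty open subset of $\mathcal D$.*

(c) *For $d=2$ there is a Morse function $I$ such that the open set $\{\varphi:\operatorname{err}(I,\varphi)>0\}$ meets every neighborhood of the identity.*

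By (a), the rank condition cannot be removed from Theorem 1. By (b), Corollary 1(b) cannot be improved to density in $\mathcal D$. By (c), one cannot in general even claim density in some neighborhood of the identity.

## 4 Discussion

### 4.1 Identifiability of the Template

One might hope that the absence of a group structure singles out the true template, since a change of template should destroy stationarity. Theorem 1 shows that, in the following situations, it does not.

**Corollary 2** *Assume* A1.

(a) *Let $I_i=I\circ\Phi^1_{v_i}$, $i=1,\dots,n$, where the $v_i$ are random fields. Almost surely there is a neighborhood $\mathcal N$ of the identity such that, for every $\theta\in\mathcal N$, all the $I_i$ are exact stationary warps of $I\circ\theta$.*

(b) *Let $v$ be a random element of a compact set of fields that are regular at time $1$. There is a deterministic neighborhood $\mathcal N$ of the identity such that, for every $\theta\in\mathcal N$, some measurable function $w$ of $v$ satisfies $I\circ\Phi_v^1=(I\circ\theta)\circ\Phi_w^1$.*

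*Proof* Let $v$ be regular at time $1$. Theorem 1 gives $I\circ\Phi_{v'}^1\circ\theta^{-1}=I\circ\Phi^1_{w'}$, with $w'$ continuous in $(v',\theta)$ near $(v,\mathrm{id})$. By (2.1), $w=\theta^*w'$ satisfies $(I\circ\theta)\circ\Phi_w^1=I\circ\Phi_{v'}^1$. For (a), use Theorem 2 and intersect $n$ neighborhoods. For (b), take a finite cover of the compact set. □

In (a), every template $I\circ\theta$ gives the value zero to the unpenalized contrast of [8], taken over all smooth fields. This answers the question recalled in the introduction, for noise-free data and an unrestricted basis: all small warps of the true template are again minimizers, exactly. In (b), the two templates give the same law of images, and independent additive noise does not change this. A template must then be selected by a penalty, a centering condition or a restricted basis.

### 4.2 Comparison with Small Deformation Models

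The model of [2] warps by maps $\mathrm{id}+\varepsilon\zeta$. When $\zeta$ ranges over a compact set and $\varepsilon$ is small, it is contained in a stationary model, with control on the size of the fields.

**Corollary 3** *Assume* A1, *and let $\mathcal K\subset\mathcal V$ be compact. There are a field $u\in\mathcal V$ and a compact set $\mathcal K'\subset\mathcal V$ such that, for all small $\varepsilon>0$ and all $\zeta\in\mathcal K$,*
$$I\circ(\mathrm{id}+\varepsilon\zeta)=(I\circ\Phi_u^{-\varepsilon})\circ\Phi^1_{\varepsilon w}\quad\text{for some }w\in\mathcal K'.$$

*Proof* Take $v$ regular at time $0$, $u=Cv$ and $t=C\varepsilon$. Then $(\mathrm{id}+\varepsilon\zeta)\circ\Phi_v^t=\Phi_v^t+tz$ with $z=C^{-1}\zeta\circ\Phi_v^t$. For $C$ large and $\varepsilon$ small, $(t,z)$ stays in a compact subset of the neighborhood $\mathcal U$ of Theorem 1. Take $w=C(\Phi_v^{-t})^*w(t,z)$. □

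### 4.3 Relation to Earlier Methods

Theorem 1 rests on Hamilton's form of the Nash–Moser theorem [16]. The idea of inverting an underdetermined linear equation by a finite formula goes back to Gromov [14], and generic rank conditions of this kind appear in the work of Coron [11]. The dimension count in Theorem 2 is in the spirit of Takens [21].

The closest precedent for Theorem 3 is the work of Bonatti, Crovisier, Vago and Wilkinson [9]. They cancel the Mather invariant by perturbations spread over many fundamental domains near a sink, and obtain a $C^1$ approximation. We use the same device, with the factorization into fiber-preserving maps of [15], and arrange that no perturbation changes the image.

Theorem 4(a) reduces to the one-dimensional obstruction described in [9, 18]. Parts (b) and (c) use attractors in the sense of Conley [10]. Periodic attractors are a known obstruction for maps; see [5, 20].

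## 5 Conclusion and Perspectives

Under A1, the images that a stationary model generates fill an open part of the true orbit, up to a nowhere dense set. Under A2, a shift of the template makes the model exact for all deformations of bounded displacement that fix the margin.

Several questions remain. We give no lower bound for the size of the neighborhood in Theorem 1, and no bound for the derivatives of $v$ in Theorem 3. Theorem 1 is proved for periodic boundary conditions only. Finally, the image in Theorem 4(c) has several saddles on one level. We do not know whether $\mathcal S(I)$ is dense near the identity for Morse functions with distinct critical values, or for Morse functions in dimension $d\geq3$.

## Appendix A

We often omit the composition sign between diffeomorphisms.

### A.1 Proof of Theorem 1

We use the following result [16, Part III, Theorem 1.1.3].

**Proposition 1** *Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. Suppose that its derivative has a smooth tame family of right inverses. Then for every $p$ in its domain, $\mathcal P$ has a smooth right inverse that is defined near $\mathcal P(p)$ and sends $\mathcal P(p)$ to $p$.*

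Spaces of smooth functions on $\Omega$ are tame. Pointwise smooth operations, differentiation, composition, inversion of diffeomorphisms and integration over a compact parameter interval are smooth tame maps [16, Part II]. Every formula below is a finite combination of these operations.

*Step 1: the equation.* Write $\Phi_v^t=\mathrm{id}+tu_t$, where $u_t=\int_0^1v\circ\Phi_v^{rt}\,dr$. For $(t,z,y,f)$ near $(t_0,0,0,0)$ in $\mathbb R\times\mathcal V\times\mathcal V\times C^\infty(\Omega)$, define diffeomorphisms
$$\psi=\mathrm{id}+y,\qquad G(x)=\Phi_W^{tf(x)}\big(\Phi_v^t(x)+tz(x)\big).$$
By A1,
$$I\circ G=I\circ(\Phi_v^t+tz).\tag{A.1}$$
We have $G=\mathrm{id}+tu$ and $\psi G\psi^{-1}=\mathrm{id}+tP$, where
$$u=u_t+z+f\int_0^1W\big(\Phi_W^{rtf}(\Phi_v^t+tz)\big)\,dr,$$
$$P=\Big(\int_0^1D\psi(\mathrm{id}+rtu)\,u\,dr\Big)\circ\psi^{-1}.$$
These expressions are smooth tame, also at $t=0$.

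It suffices to solve $P=u_t$ for $(y,f)$, smoothly in $(t,z)$ and with $(y,f)=(0,0)$ at $(t_0,0)$. Indeed, we then have $G=\psi^{-1}\Phi_v^t\psi$, and $w=\psi^*v$ has the required properties by (2.1) and (A.1).

*Step 2: the derivative.* For a vector field $\eta$ and a function $g$, put
$$\Delta\eta=\frac{G^*\eta-\eta}{t}=(DG)^{-1}\Big(\int_0^1D\eta(\mathrm{id}+rtu)\,u\,dr-Du\,\eta\Big),$$
$$\partial g=\frac{g\circ G^{-1}-g}{t}=-\Big(\int_0^1Dg(\mathrm{id}+rtu)\,u\,dr\Big)\circ G^{-1}.$$
The right-hand sides define these operators at $t=0$, where $\Delta=\operatorname{ad}_u$. We check the identities below for $t\neq0$; they extend by continuity.

Vary $(y,f)$ in the direction $(D\psi\,\eta,\dot f)$. Then $\dot G=t\dot f\,W\circ G$. Differentiating $(\mathrm{id}+tP)\circ\psi=\psi\circ G$ gives
$$t\,\dot P\circ\psi=D\psi(G)\,\big(\eta\circ G-DG\,\eta+t\dot f\,W\circ G\big),$$
that is,
$$\dot P\circ\psi=D\psi(G)\,DG\,\big(\Delta\eta+\dot f\,G^*W\big).$$
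The matrix $D\psi(G)\,DG$ is invertible. We must therefore solve, for a given $b\in\mathcal V$,
$$\Delta\eta+\dot f\,G^*W=b .\tag{A.2}$$

*Step 3: a right inverse.* Let $W_k=\Delta^kW$. At the base point, there is $m$ such that $W_0,\dots,W_m$ span $\mathbb R^d$ everywhere. For $t_0=0$ this is the definition of regularity. For $t_0>0$ it holds because $(\Delta^k)_{k\leq m}$ and $((G^*)^k)_{k\leq m}$ are related by an invertible triangular matrix of constants. Hence $\Gamma=\sum_{k\leq m}W_kW_k^{\top}$ is invertible for all nearby $(t,z,y,f)$, and
$$b=\sum_{k=0}^mg_kW_k,\qquad g_k=W_k^\top\Gamma^{-1}b .$$

For any function $g$ and field $Y$, the definitions give the summation by parts formula
$$g\,\Delta Y=\Delta\big((g\circ G^{-1})Y\big)+(\partial g)\,Y .$$
Applying it repeatedly, we obtain $b=\Delta\eta_0+gW$ with
$$\eta_0=\sum_{k=1}^m\sum_{j=0}^{k-1}\big((\partial^jg_k)\circ G^{-1}\big)W_{k-1-j},\qquad g=\sum_{k=0}^m\partial^kg_k .$$
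Since $gW=(g\circ G)\,G^*W-t\Delta(gW)$, a solution of (A.2) is
$$\eta=\eta_0-tgW,\qquad \dot f=g\circ G .$$
It is linear in $b$ and smooth tame in all variables.

Finally, let $\mathcal P(t,z,y,f)=(t,z,P-u_t)$. Its derivative is block triangular, so the solution above gives a smooth tame family of right inverses. The map $\mathcal P$ sends $(t_0,0,0,0)$ to $(t_0,0,0)$. Evaluate the right inverse of Proposition 1 at $(t,z,0)$. □

### A.2 Proof of Theorem 2

**Lemma 2** *Let $\mathcal X$ be a second countable manifold of dimension $n$, and let $F$ be a smooth map from an open subset of $\mathcal X\times\mathcal V$ to $\mathbb R^{n+1}$. If $v$ is a random field, then almost surely there is no $\zeta\in\mathcal X$ at which $F(\zeta,v)=0$ and $D_vF(\zeta,v)$ is onto.*

*Proof* If $D_vF$ is onto, it is invertible on the span of some $n+1$ of the $e_k$. There are countably many choices of indices. Fix one, denote the corresponding coefficients by $a\in\mathbb R^{n+1}$, and condition on the others. The pairs $(\zeta,a)$ with $F=0$ and $\partial_aF$ invertible form a manifold of dimension $n$. Its projection to $\mathbb R^{n+1}$ is Lebesgue null, and $a$ has a density. □

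We apply the lemma to countably many maps $F$. Let $\mathcal G$ be the countable family of all partial derivatives, of order zero or more, of the components of $W$. Since $W$ is nowhere flat,
$$W(x)=0\ \Longrightarrow\ g(x)=0\text{ and }dg(x)\neq0\text{ for some }g\in\mathcal G.\tag{A.3}$$

*Step 1: zeros of $v$.* Apply Lemma 2 to $F=v(x)$ on each hypersurface $\{g=0,\ dg\neq0\}$. By (A.3), almost surely $W\neq0$ at every zero of $v$.

At such a zero, with $A=Dv(x)$, the vectors in Definition 3 are $e^{-kA}W(x)$ for time $1$ and $(-A)^kW(x)$ for time $0$. Since $e^{-A}$ is a polynomial in $A$, both families span if $q(A,W(x))\neq0$, where
$$q(A,\omega)=\det\big(\omega,e^{-A}\omega,\dots,e^{-(d-1)A}\omega\big).$$
For $\omega\neq0$, the function $q(\cdot,\omega)$ is analytic and not identically zero. So if $q$ vanishes at $(A,\omega)$, some partial derivative $q'$ of $q$ in $A$, possibly of order zero, satisfies $q'=0$ and $d_Aq'\neq0$ there. Lemma 2 with $\mathcal X=\Omega$ and $F=(v(x),q'(Dv(x),W(x)))$ excludes this almost surely.

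*Step 2: closed orbits.* Almost surely, no non-constant closed orbit has a rational minimal period $T$. Such an orbit $\gamma$ meets a hypersurface $\{x_i=r\}$ with $r$ rational. On this hypersurface consider $F=\Phi_v^T(x)-x$, lifted to $\mathbb R^d$ near its zeros. Its derivative in the direction $z\in\mathcal V$ is
$$\int_0^TD\Phi_v^{T-s}(\gamma(s))\,z(\gamma(s))\,ds .$$
This is onto, as one sees by concentrating $z$ near $\gamma(T/2)$. Lemma 2 applies.

*Step 3: variations by conjugation.* Now let $\mathcal X=\Omega\times S^{d-1}$, which has dimension $2d-1$. For $(x,\xi)\in\mathcal X$, put $\gamma(s)=\Phi_v^s(x)$ and
$$A_g(s)=g(\gamma(s)),\qquad B(s)=\xi\cdot((\Phi_v^s)^*W)(x).$$
Let $y\in\mathcal V$ satisfy $y(x)=0$ and $Dy(x)=0$. Vary $v$ along the curve $\varepsilon\mapsto(\Phi_y^{-\varepsilon})^*v$. By (2.1), the first variations are
$$\dot A_g(s)=dg(\gamma(s))\,y(\gamma(s)),\qquad \dot B(s)=\xi_s\cdot[y,W](\gamma(s)),\tag{A.4}$$
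where $\xi_s=(D\Phi_v^s(x))^{-\top}\xi$. In each remaining case we find $2d$ vanishing equations, taken from a countable list, whose variations are independent. Lemma 2 then excludes that case.

*Step 4: time $1$.* Suppose that the rank condition fails at a point $x$ with $v(x)\neq0$. For some $\xi$ we have $B(k)=0$ for all integers $k\geq0$. By Step 2, the points $\gamma(0),\dots,\gamma(2d)$ are distinct.

For each $k=1,\dots,2d$, choose the equation $B(k)=0$ if $W(\gamma(k))\neq0$. Otherwise choose $A_g(k)=0$, with $g$ given by (A.3). By (A.4), a suitable $y$ supported near $\gamma(k)$ gives a nonzero variation to the $k$th equation and no variation to the others.

*Step 5: time $0$.* Suppose again that the condition fails at $x$ with $v(x)\neq0$. By (2.1), $B$ is flat at $s=0$ for some $\xi$. Near $x$ we take $y=\lambda^ky_0$ with $k\geq2$. Here $y_0$ is a constant vector and $\lambda$ is an affine function with $\lambda(x)=0$ and $d\lambda(v(x))\neq0$. Thus $\lambda(\gamma(s))$ vanishes to order exactly one.

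Assume first that $W\circ\gamma$ is flat at $0$. Some element of $\mathcal G$ is nonzero at $x$. Taking a derivative of least order that is not flat along $\gamma$, we find $g\in\mathcal G$ and $i$ such that $A_g$ is flat but $(\partial_ig)\circ\gamma$ is not. With $y_0=\mathbf e_i$, the variations
$$\dot A_g=\lambda(\gamma)^k\,(\partial_ig)(\gamma)$$
vanish to distinct finite orders as $k$ varies.

Otherwise $W(\gamma(s))=s^j\omega+O(s^{j+1})$ with $\omega\neq0$. Choose $\lambda$ so that also $d\lambda(\omega)\neq0$, and choose $y_0$ with $\xi\cdot y_0\neq0$. Then $\dot B=\lambda(\gamma)^{k-1}(p_1-kp_2)$, where
$$p_1=\lambda(\gamma)\,\xi_s\cdot DW(\gamma)y_0,\qquad p_2=d\lambda(W(\gamma))\,\xi_s\cdot y_0 .$$
The function $p_2$ vanishes to order exactly $j$. For all but at most one $k$, the order of $p_1-kp_2$ is the smaller of $j$ and the order of $p_1$. So again infinitely many of the variations vanish to distinct finite orders.

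In either case, select $2d$ such orders $n_1<\dots<n_{2d}$. The derivatives at $0$ of these orders of the flat function ($A_g$ or $B$) give $2d$ vanishing equations. Their matrix of variations is triangular with nonzero diagonal.

This proves the almost sure statement. For density, take any $v_0$ and let the $a_k$ be uniform on sufficiently short intervals around zero. □

### A.3 Proof of Theorem 3

We prove the first assertion here and the second in Sect. A.4.

*Step 1: the reference field.* Let $R\in SO(d)$ permute the coordinate axes cyclically, up to sign, and write $R=e^S$ with $S$ skew. We construct a field $v_0$, compactly supported in $(0,1)^d$, with $|v_0|\leq\ell$ and the following properties.

- (P1) $v_0=\ell\mathbf e_1$ near $K$.
- (P2) Every forward orbit starting in $K$ leaves $K$, never returns, and converges to a point $q$.
- (P3) There is a coordinate ball $U$ in the margin, centered at $q$, on which $I$ does not depend on the last coordinate and $v_0(x)=Sx-x$.

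First take $q=(1-\mu/2,1/2,\dots,1/2)$ and consider
$$(1-\rho(x_1))\,\ell\mathbf e_1+\rho(x_1)(q-x)+\zeta(|x-q|)\,S(x-q).$$
The smooth function $\rho$ increases from $0$ to $1$ on $[1-7\mu/8,\,1-3\mu/4]$. The cutoff $\zeta$ equals $1$ near $0$ and vanishes beyond $\mu/8$. Along an orbit starting in $K$, the coordinate $x_1$ increases until $\rho=1$, and after that $|x-q|$ decreases exponentially. These orbits stay in a compact subset of the open cube, and we cut the field off outside a neighborhood of that subset.

The margin is connected because $d\geq2$. By the disc theorem, a diffeomorphism compactly supported in the margin carries the standard coordinates near $q$ to those of A2 on a small ball, after changing the sign of one coordinate if necessary. Transport the field by this diffeomorphism. Then multiply it by a positive function, equal to $1$ near $K$ and near $q$, to obtain $|v_0|\leq\ell$, and shrink $U$. Properties (P1)–(P3) hold.

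Put $\theta=\Phi^1_{v_0}$, so that $\theta=e^{-1}R$ on $U$. Call a diffeomorphism *invisible* if it is compactly supported in $U\setminus\{q\}$ and moves points parallel to the last axis. Invisible maps form a group and satisfy $I\circ s=I$.

*Step 2: absorbing a local perturbation.*

**Lemma 3** *Let $F$ be a diffeomorphism equal to $\theta$ near $q$. Let $B$ be a compact subset of the basin of $q$ for $F$, with $q\notin B$ and $F^k(B)\cap B=\emptyset$ for all $k\geq1$. Let $\chi$ be isotopic to the identity through diffeomorphisms equal to the identity outside $B$. Then there is an invisible $\sigma$ such that*
$$F\chi\sigma=\psi F\psi^{-1},$$
*where $\psi$ is a diffeomorphism supported in finitely many of the sets $F^j(B)$, $j\geq1$.*

*Proof* The compact sets $B_j=F^j(B)$ are pairwise disjoint. Choose $n\geq1$ such that all $B_j$ with $j\geq n$ lie in a ball about $q$, inside $U$, on which $F=e^{-1}R$.

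The map $F^n\chi^{-1}F^{-n}$ is a product of $C^1$-small diffeomorphisms $\mathrm{id}+u$ supported in $B_n$. Interpolating through the maps $\mathrm{id}+(u_1,\dots,u_i,0,\dots,0)$ factors each of them into $d$ diffeomorphisms, supported in $B_n$, that change one coordinate only. After inserting identity factors we can write
$$F^n\chi^{-1}F^{-n}=\tau_m\cdots\tau_0,$$
where $\tau_k$ is supported in $B_n$ and moves points parallel to $R^{-k}\mathbf e_d$. Then $\sigma_k=F^k\tau_kF^{-k}$ is invisible and supported in $B_{n+k}$.

Let $\sigma=\sigma_0\cdots\sigma_m$ and $H=F\chi\sigma$. The map $H$ sends $B_j$ onto $B_{j+1}$, and on $B$ we have
$$H^{n+m+1}=F^{m+1}\tau_m\cdots\tau_0F^n\chi=F^{n+m+1}.\tag{A.5}$$
Define $\psi=H^jF^{-j}$ on $B_j$ for $1\leq j\leq n+m$, and $\psi=\mathrm{id}$ elsewhere. On $B_j$ this agrees with a product of conjugates of $\chi$ and of the $\tau_k$, each supported in $B_j$. Hence $\psi$ is a diffeomorphism.

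The identity $H\psi=\psi F$ holds by definition on $B_0,\dots,B_{n+m-1}$, and by (A.5) on $B_{n+m}$. Elsewhere both sides equal $F$. □

*Step 3: fragmentation.* Fix $\delta<\delta'<\ell$ and a finite smooth partition of unity $(\rho_k)$ whose supports have diameter less than $\ell-\delta'$. Split the isotopy that defines $\varphi$ into $C^1$-small steps $\mathrm{id}+u$, and interpolate each step through the maps $\mathrm{id}+(\rho_1+\dots+\rho_k)u$. This gives a chain
$$\mathrm{id}=\varphi^{(0)},\ \dots,\ \varphi^{(N)}=\varphi,\qquad \varphi^{(i+1)}=\varphi^{(i)}\chi_i .$$
Each $\varphi^{(i)}$ is the identity outside $K$ and moves points by at most $\delta'$. Each $\chi_i$ is isotopic to the identity with support in a compact set $B^{(i)}\subset K$ of diameter less than $\ell-\delta'$.

*Step 4: induction.* Let $\mathcal B$ be the basin of $q$ for $\theta$. It contains $K$. We claim that there are invisible maps $s_i$ such that
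$$F_i:=\theta s_i\varphi^{(i)}=\psi_i\theta\psi_i^{-1},$$
with $\psi_i$ compactly supported in $\mathcal B\setminus\{q\}$. This is trivial for $i=0$. If it holds for $i$, then $F_i=\theta$ near $q$, and the basin of $q$ for $F_i$ is again $\mathcal B$.

Consider the set
$$E=U\cup\Big(\bigcup_{t\geq0}\Phi^t_{v_0}(K)\setminus K\Big).$$
It is disjoint from $K$, and $F_i(E)\subset E$ by (P2) and (P3). For $x\in K$, either $F_i(x)\in E$, or $F_i(x)=\varphi^{(i)}(x)+\ell\mathbf e_1\in K$. In the second case the first coordinate increases by at least $\ell-\delta'$. Hence no forward iterate of $B^{(i)}$ meets $B^{(i)}$.

Lemma 3 now gives an invisible $\sigma$ such that $F_i\chi_i\sigma$ is conjugate to $F_i$ by a map compactly supported in $\mathcal B\setminus\{q\}$. Since $\sigma$ commutes with maps supported in $K$, we have $F_i\chi_i\sigma=\theta(s_i\sigma)\varphi^{(i+1)}$. This proves the claim.

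For $i=N$, let $v=(\psi_N^{-1})^*v_0$. This field is compactly supported in the open cube and $\Phi_v^1=\theta s_N\varphi$. Therefore $Z\circ\Phi_v^1=I\circ s_N\circ\varphi=I\circ\varphi$. □

### A.4 Proof of Theorem 4 and Sharpness in Theorem 3

*Proof of* (a). By Sard's theorem, the range of $I$ contains a compact interval $J$ of regular values with non-empty interior. We may identify $I^{-1}(J)$ with $L\times J$, where $L$ is compact and $I$ is the second projection.

Let $X$ be a smooth vector field supported in the interior of $J$. Assume that it is positive on an interval $(\alpha,\beta)$, equal to $s-\alpha$ near $\alpha$, and equal to $\beta-s$ near $\beta$. Let $g_0$ be its time-$\varepsilon$ map, with $\varepsilon>0$. Choose $s_0\in(\alpha,\beta)$, put $s_1=g_0(s_0)$, and let $\chi\neq\mathrm{id}$ be a diffeomorphism compactly supported in $(s_0,s_1)$.

Set $g=g_0\circ\chi$, and let $\varphi$ be $\mathrm{id}\times g$, extended by the identity. Then $I\circ\varphi=g\circ I$, and $\varphi$ can be taken arbitrarily close to the identity.

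Suppose that $I\circ F=g\circ I$ with $F=\Phi_v^1$, and put $\kappa=dI(v)$. From $DF\,v=v\circ F$ we get $\kappa\circ F=(g'\circ I)\kappa$. Since $F$ maps the level $s$ onto the level $g(s)$, the function $m(s)=\max_{I=s}|\kappa|$ satisfies
$$m\circ g=g'\,m .$$
As $g'\neq1$ at the fixed points $\alpha$ and $\beta$, the function $\kappa$ vanishes on these two levels. So $r=m/X$ extends continuously to $[\alpha,\beta]$. Using $X\circ g_0=g_0'X$, we obtain
$$r(g(s))\,X(\chi(s))=\chi'(s)\,X(s)\,r(s),\qquad \alpha<s<\beta.\tag{A.6}$$

Outside $(s_0,s_1)$ this reads $r\circ g_0=r$. Iterating backward shows that $r=r(\alpha)$ on $[\alpha,s_1]$, and iterating forward shows that $r=r(\beta)$ on $[s_1,\beta]$. Thus $r$ is constant. It is not zero, for otherwise the flow would preserve $I$ on $\{\alpha\leq I\leq\beta\}$.

Now (A.6) says that $\chi$ commutes with the flow of $X$. This flow is transitive on $(\alpha,\beta)$, where $\chi$ has a fixed point. Hence $\chi=\mathrm{id}$, a contradiction. □

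The other two parts use a standard property of attractors.

**Lemma 4** *Let $F=\Phi_v^1$, and let $N$ be non-empty, compact and connected, with $F(N)\subset\operatorname{int}N$. Then $A=\bigcap_{n\geq0}F^n(N)$ is non-empty, compact, connected and invariant under the whole flow. For $x\in N$, the distance from $\Phi_v^s(x)$ to $A$ tends to zero as $s\to+\infty$.*

*Proof* The set $A$ is a decreasing intersection of non-empty compact connected sets, and $F(A)=A\subset\operatorname{int}N$. For small $|s|$, the set $\Phi_v^s(A)$ lies in $N$ and is $F$-invariant, so it lies in $A$. This gives invariance for all $s$. Convergence holds along integer times by compactness, and then along all times by invariance and uniform continuity. □

*Proof of* (b). Let $p_+$ and $p_-$ be the maximum and minimum points, and let $N_\pm$ be small disjoint closed balls centered at them. Define neighborhoods of $p_\pm$ by
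$$O_+=\Big\{I>\max_{\Omega\setminus\operatorname{int}N_+}I\Big\},\qquad O_-=\Big\{I<\min_{\Omega\setminus\operatorname{int}N_-}I\Big\}.$$
Suppose that
$$\varphi(N_+)\subset O_-,\qquad\varphi(N_-)\subset O_+.\tag{A.7}$$
Since $d\geq2$, such maps exist in $\mathcal D$: shrink the two balls and then exchange them. They form an open set.

If $I\circ F$ is uniformly close enough to $I\circ\varphi$, then $F(N_\pm)\subset O_\mp\subset\operatorname{int}N_\mp$. If moreover $F=\Phi_v^1$, Lemma 4 applied to $2v$ gives a non-empty flow-invariant set $A\subset N_+$. But then $A=F(A)\subset N_-$, which is impossible. Hence $\operatorname{err}(I,\varphi)>0$. □

*Sharpness in Theorem 3.* Let $0<\ell<\delta<1-2\mu$. Choose distinct points $p_\pm$ such that $p_\pm$ and $p_\pm+\ell\mathbf e_1$ lie in a convex open set $C\subset K$ of diameter less than $\delta$. Take a smooth image $I$, constant in the margin, with its only maximum at $p_+$ and its only minimum at $p_-$.

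If $v_0=\ell\mathbf e_1$ on $K$ and $\theta=\Phi^1_{v_0}$, the extrema of $Z$ are at $p_\pm+\ell\mathbf e_1$. An isotopy compactly supported in $C$ can carry small balls about these points into arbitrarily small neighborhoods of $p_\mp$. Its end point $\varphi$ lies in $\mathcal D_K(\delta)$, and $\theta\varphi$ satisfies (A.7) for the image $Z$. So $I\circ\varphi=Z\circ\theta\varphi$ is not even a uniform limit of stationary warps of $Z$. □

*Proof of* (c). The idea is to force a flow to draw a graph that does not fit on the torus.

*Step 1: the image.* Rescale $\Omega$ to $(\mathbb R/4\pi\mathbb Z)^2$ and let $I_0=\sin x\sin y$. The set $\{I_0\neq0\}$ consists of 16 open square cells $C_\alpha$, arranged in four rows and four columns. On $C_\alpha$ put $I=h_\alpha\circ I_0$, and put $I=0$ on the grid lines. The $h_\alpha$ are odd increasing diffeomorphisms of $\mathbb R$, equal to the identity on $[-1/2,1/2]$, with pairwise distinct heights $h_\alpha(1)$. Then $I$ is a Morse function.

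For $0<\eta<1/4$, the set $C_\alpha(\eta)=C_\alpha\cap\{|I|\geq\eta\}$ is a closed disc. Call a cell *attracting* if $\sin x>0$ on it, and *repelling* otherwise.

*Step 2: the deformation.* Let $\varphi_0$ be the time-$\varepsilon$ map of $u=(\cos x,\ \sin x\sin2y)$, with $\varepsilon>0$. Its first component is a function $g(x)$, and it preserves each row. In the cells,
$$u\cdot\nabla\log|I_0|=\frac{\cos^2x}{\sin x}+2\sin x\cos^2y .$$
This has the sign of $\sin x$, except at the cell centers, where it vanishes. Therefore, for all $0<\eta<1/4$,
$$\varphi_0(C_\alpha(\eta))\subset\operatorname{int}C_\alpha(\eta),\qquad\varphi_0^{-1}(C_\beta(\eta))\subset\operatorname{int}C_\beta(\eta),\tag{A.8}$$
whenever $\alpha$ is attracting and $\beta$ is repelling.

The set $T=\{x:\sin x<0<\sin g(x)\}$ consists of four intervals, one next to each vertical grid line. Let $k(x)$ be a small smooth function, supported in $T$, that takes both signs on each interval. Put
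$$\varphi(x,y)=\varphi_0(x,\,y+k(x)).$$
This map can be taken arbitrarily close to the identity. It agrees with $\varphi_0$ on attracting cells, and its inverse agrees with $\varphi_0^{-1}$ on repelling cells. So $\varphi$ also satisfies (A.8).

Each repelling cell has six attracting neighbors: two horizontal and four diagonal. Because $k$ takes both signs, for each of these 48 pairs $(\beta,\alpha)$ there is a point $z_{\beta\alpha}\in C_\beta$ with $\varphi(z_{\beta\alpha})\in C_\alpha$. Fix $\eta<1/4$ so small that $|I|>\eta$ at all these points and at their images. Put $N_\gamma=C_\gamma(\eta)$ for every cell $\gamma$.

*Step 3: approximate matches have the same structure.* Let $F$ be a homeomorphism with $\|I\circ F-I\circ\varphi\|_\infty<\eta'$, where $\eta'<\eta$ is small. The map $G=F\varphi^{-1}$ and its inverse change $I$ by less than $\eta'$.

By connectedness, $G$ maps $N_\gamma$ into a single cell $C_{\gamma'}$, and it sends the center of $N_\gamma$ into $N_{\gamma'}$. Hence $G^{-1}$ maps $N_{\gamma'}$ into $C_\gamma$. The heights of the two cells therefore differ by less than $\eta'$, so $\gamma'=\gamma$ when $\eta'$ is small. Thus $G^{\pm1}(N_\gamma)\subset C_\gamma(\eta-\eta')$.

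By (A.8) and compactness, if $\eta'$ is small enough, independently of $F$, then
$$F(N_\alpha)\subset\operatorname{int}N_\alpha,\qquad F^{-1}(N_\beta)\subset\operatorname{int}N_\beta,\qquad F(z_{\beta\alpha})\in N_\alpha .$$

*Step 4: the graph.* Suppose that $F=\Phi_v^1$. Lemma 4, applied to $v$ and to $-v$, gives 16 disjoint compact connected invariant sets $A_\gamma\subset N_\gamma$. The orbit of $z_{\beta\alpha}$ tends to $A_\beta$ in the past and to $A_\alpha$ in the future. These 48 orbits are therefore pairwise disjoint, and the closure of each meets no $A_\gamma$ other than its two ends.

Choose disjoint compact connected subsurfaces $S_\gamma$ that are neighborhoods of the $A_\gamma$, each meeting only the six orbits attached to $A_\gamma$. The orbit of $z_{\beta\alpha}$ contains an arc from $S_\beta$ to $S_\alpha$ whose interior avoids all the $S_\gamma$. Inside each $S_\gamma$, join the six end points by a tree, and contract the trees.

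We obtain a simple bipartite graph with 16 vertices and 48 edges, embedded in the torus. By Euler's formula, such a graph has at most $2\cdot16=32$ edges. This contradiction shows that $\operatorname{err}(I,\varphi)\geq\eta'>0$. □
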